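# SHIFTED CENTERS FOR SELF-SCALED CONES: FEWER THAN $\sqrt\nu$ NEWTON STEPS UNDER A MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a conic problem over a self-scaled cone with barrier parameter $\nu$, the primal-dual methods of Nesterov and Todd halve the duality gap in $O(\sqrt\nu)$ Newton steps. Under the same assumptions we give a symmetric primal-dual method that needs $O(\min\{\sqrt\nu,\ \tau\ln(2\nu)\ln\ln(16\nu)\})$ steps. The number $\tau\le\frac32\sqrt\nu$ depends only on the relative eigenvalues of the central points at the two ends of the halving, and it need not be known. The first moment of these eigenvalues and their reciprocals is always bounded. If the $p$th moment is bounded for some $p>1$, then $\tau=O(\nu^{1/(p+1)})$ for $p\le2$ and $\tau=O(\nu^{2/(p+4)})$ for $p\ge2$. If the dual central point grows by at most a known constant factor, a variant attains the exponent $2/5$. We also construct linear programs with bounded $\tau$ on which every polygonal path in a prescribed functional neighborhood needs $\nu^{1/2-\varepsilon}$ segments. For unrestricted problems the exponent remains $1/2$.

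**Key words.** Conic programming, interior-point algorithms, self-scaled cone, shifted barrier, symmetric primal-dual algorithms, efficiency estimates.

**AMS subject classifications.** 90C05, 90C22, 90C25, 65Y20

## 1. Introduction.

This paper studies the number of Newton steps needed to solve a conic problem over a self-scaled cone. The principal examples are linear, second-order cone and semidefinite programming. Nesterov and Todd [NT98, Theorem 7.1] proved that their predictor-corrector method halves the duality gap of such a problem in $O(\sqrt\nu)$ Newton steps, where $\nu$ is the parameter of the barrier. We obtain an estimate that is never of larger order, and that is smaller by a power of $\nu$ under a moment condition on the central path.

The estimate $O(\sqrt\nu)$ has been refined in several ways. By changing the barrier, one can replace $\nu$, up to logarithms, by the number of linear equations. This is due to Lee and Sidford [LS19] for linear programming and to Song and Zhang [SZ26] for semidefinite programming. Exponents below $1/2$ are known for special problems, including network flows [Ma13], approximate $\ell_\infty$ regression [CJ20] and problems with M-matrices [Vl25].

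Other refinements describe the shape of the central path. Curvature integrals govern the number of predictor steps [SSZ91, KOT14]. In linear programming, the iteration count can be brought within a polynomial factor of the least number of segments of a polygonal path in a wide neighborhood [AD25], and within a constant factor for a narrow neighborhood [DMNV]. Redundant Klee–Minty cubes show that a predictor-corrector method can need almost $\sqrt\nu$ steps [MT14].

Our estimate does not involve the shape of the path between the parameters $\mu$ and $\mu/2$. For a linear program with primal central path $x(\mu)$, let $\ell_i\ge1$ be the factor by which $x_i(\mu)/\sqrt\mu$ changes, up or down, when $\mu$ is halved. For a general cone we use relative eigenvalues instead. Let $\tau$ be the least $T\ge1$ such that
$$\sum_{i:\ \ell_i^2>T}\min\{\ell_i^2,\,T\ell_i\}\le T^3 .$$
We show that $O(\min\{\sqrt\nu,\tau\Lambda\})$ Newton steps suffice, where
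$$\Lambda:=\ln(2\nu)\ln\ln(16\nu).$$
One always has $\sum\ell_i=O(\nu)$, and any higher moment lowers the exponent:

| Hypothesis | Newton steps per halving |
|---|---|
| none | $O(\nu^{1/2})$ |
| $\sum\ell_i^p=O(\nu)$, $\ 1<p\le2$ | $O(\nu^{1/(p+1)}\Lambda)$ |
| $\sum\ell_i^p=O(\nu)$, $\ p\ge2$ | $O(\nu^{2/(p+4)}\Lambda)$ |
| $\max\ell_i=O(1)$ | $O(\Lambda)$ |
| dual slacks grow by at most a known constant factor | $O(\nu^{2/5}\Lambda)$ |

A single algorithm achieves the first four lines without knowing which hypothesis holds. We do not lower the exponent for all problems, and we do not claim that these exponents are optimal.

The method shifts both affine feasible sets by the same element of the cone, and follows the center of the shifted problem while the shift is adjusted. An average of the resulting points is much closer to the desired central point than the point we began with. A Newton homotopy covers the remaining distance.

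Several ingredients have precedents. Shifted barriers go back to [Fr91, Po92]. For very large shifts our iteration approaches the splitting method of Lions and Mercier [LM79], and our averaging argument resembles the one in [HY12]. The underlying fixed-point equation is used by Jiang, Kyng and Zöcklein [JKZ26], who combine it with the bound $\sum\ell_i=O(\nu)$ and randomized coordinate steps to solve linear programs in matrix multiplication time. Confining a nonlinear problem to a box on which it is well conditioned is an idea found in [BC18]. The use of the scaling point as the iterate, the divergence $D$ below and its comparison with the Newton residual follow Permenter [Pe20]. Bounding the length of a path by the Cauchy–Schwarz inequality is familiar from [NN08]. To our knowledge, the rule for adjusting the shift and the resulting estimates are new.

The first part of the paper develops the tools. Section 2 fixes the notation, Section 3 treats Newton steps and the homotopy, and Section 4 studies $\tau$. The second part contains the algorithms. Section 5 analyzes the shifted centers, and Section 6 proves the main theorem. Section 7 shows that the method of [NT98] can need $\nu^{1/2-\varepsilon}$ steps even when the $\ell_i$ are bounded.

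Statements and formulas of [NT98] are marked by an asterisk, as in Theorem 7.1$_*$.

## 2. Problem Formulation and Notation.

Let $K$ be a self-scaled cone with a $\nu$-self-scaled barrier $F$. We consider
$$\text{(P)}\quad\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad
\text{(D)}\quad\max\{\langle b,y\rangle: A^*y+s=c,\ s\in K^*\}.$$
As in [NT98], $A$ is surjective and both problems are strictly feasible.

By the classification in [HG02], $K$ is the cone of squares of a Euclidean Jordan algebra $E$ with unit $e$, and $F(u)=-\operatorname{tr}\ln u$ up to an additive constant, which we drop. Here $\operatorname{tr}$ is a sum of the traces of the simple components, with weights at least one. If $u=\sum\lambda_ie_i$ is a spectral decomposition and $f$ is a scalar function, then
$$f(u):=\sum f(\lambda_i)e_i,\qquad \operatorname{tr}f(u)=\sum\omega_if(\lambda_i),\qquad \omega_i\ge1,\quad\sum\omega_i=\nu .$$
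For the standard barriers all $\omega_i$ equal one.

We use $\langle u,v\rangle:=\operatorname{tr}(u\circ v)$ to identify $E^*$ with $E$ and $K^*$ with $K$, and write $u\preceq v$ for $v-u\in K$. Every eigenvalue of $u$ has modulus at most $\|u\|$, and $\|u\|\le\operatorname{tr}u$ for $u\in K$.

We need the following standard facts, in which $u,v\in\operatorname{int}K$.

**(F1)** [FK94] We have $F'(u)=-u^{-1}$. The operator $G_u:=[F''(u)]^{-1/2}$ is a self-adjoint automorphism of $K$, and its norm is the largest eigenvalue of $u$. Also
$$G_ue=u,\quad G_{u^{-1}}=G_u^{-1},\quad (G_uv)^{-1}=G_u^{-1}v^{-1},\quad F(G_uv)=F(u)+F(v).$$
The local norm is $\|h\|_u:=\|G_u^{-1}h\|$. The *scaling point* of $x,s\in\operatorname{int}K$ is the unique $w\in\operatorname{int}K$ with $G_w^{-1}x=G_ws$.

**(F2)** [NT97, Corollary 3.2] The operator $F'''(u)[v]$ is negative semidefinite. Hence $u\preceq v$ implies $\|h\|_v\le\|h\|_u$, and $u\mapsto\langle u^{-1},v\rangle$ is convex.

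**(F3)** Fenchel's inequality reads $\langle u,v\rangle+F(u)+F(v)\ge\nu$. By [Ne04, Theorem 4.1.7],
$$F(v)-F(u)-\langle F'(u),v-u\rangle\ge\|v-u\|_u-\ln(1+\|v-u\|_u).$$

**(F4)** The *eigenvalues of $v$ relative to $u$* are the eigenvalues $\lambda_i$ of $G_u^{-1}v$. Interchanging $u$ and $v$ replaces them by their reciprocals. When ordered within each simple component, they are monotone in $v$ [Hi70]. The function $d(u,v):=(\sum\omega_i\ln^2\lambda_i)^{1/2}$ is the Riemannian distance defined by $F''$, and so is a metric (see [NT02, Pe20]).

Define the *divergence*
$$D(u,v):=-\langle u-v,\,u^{-1}-v^{-1}\rangle=\langle u,v^{-1}\rangle+\langle u^{-1},v\rangle-2\nu=\sum\omega_i(\lambda_i+\lambda_i^{-1}-2).$$
Expanding in powers of $\ln\lambda_i$ and using $\omega_i\ge1$, we get
$$d^2\le D\le2(\cosh d-1).\tag{2.1}$$

The central path satisfies $s(\mu)=\mu x(\mu)^{-1}$. Its scaling point is $w(\mu):=x(\mu)/\sqrt\mu$, and $w(\mu)^{-1}=s(\mu)/\sqrt\mu$. The functional proximity measure of [NT98] is
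$$\gamma_F(x,s)=F(x)+F(s)+\nu\ln(\langle s,x\rangle/\nu),$$
and $\mathcal F(\beta)$ is the set of strictly feasible points with $\gamma_F\le\beta$.

We count as one *Newton step* the solution of a linear system with matrix $A[F''(u)]^{-1}A^*$ for at most two right-hand sides, together with a bounded number of spectral decompositions and operations in $E$. Up to a constant factor, this is the work needed for one search direction in [NT98]. All linear systems used by our methods are counted. Arithmetic is exact, and the constants in $O(\cdot)$ are absolute in Sections 3–6.

## 3. Newton Steps and a Linear Homotopy.

A *centering problem* is a pair of affine sets $\mathcal X=p+L$ and $\mathcal S=q+L^\perp$, both meeting $\operatorname{int}K$, where $L$ is a linear subspace. Its *center* is the unique $u^*\in\mathcal X\cap\operatorname{int}K$ whose inverse lies in $\mathcal S$ (see Theorem 4.1$_*$). We repeatedly use the relation
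$$\langle x-x',s-s'\rangle=0\qquad(x,x'\in\mathcal X,\ \ s,s'\in\mathcal S).\tag{3.1}$$

Dividing the affine sets $\{x:Ax=b\}$ and $\{c-A^*y\}$ by $\sqrt\mu$ gives a centering problem $\mathcal P(\mu)$ with center $w(\mu)$.

For $u\in\operatorname{int}K$, let $P$ be the orthogonal projector onto $G_u^{-1}L$, and put
$$r:=(I-P)(G_u^{-1}p-e)-P(G_uq-e).\tag{3.2}$$
Then
$$G_u(e+r)\in\mathcal X,\qquad G_u^{-1}(e-r)\in\mathcal S.\tag{3.3}$$
The *residual* $\delta(u):=\|r\|$ satisfies
$$\delta(u)^2=\min_{x\in\mathcal X}\|x-u\|_u^2+\min_{s\in\mathcal S}\|s-u^{-1}\|_{u^{-1}}^2 .\tag{3.4}$$
If $\delta(u)<1$, both points in (3.3) are interior, and we take their scaling point as the next Newton iterate $u^+$.

These constructions commute with the substitution $(u,\mathcal X,\mathcal S)\mapsto(G_w^{-1}u,G_w^{-1}\mathcal X,G_w\mathcal S)$, which preserves residuals and relative eigenvalues. Every centering problem below arises from some $\mathcal P(\mu)$ by such substitutions, translations and scalar multiples. Computing $r$ therefore requires a system of the form specified in Section 2.

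**LEMMA 3.1.** *Let $\delta=\delta(u)$ and $D=D(u,u^*)$.*

*a) If $\delta\le1/2$, then $\delta(u^+)\le\delta^2$.*

*b) We have $D\ge\delta^2/(1+\delta)$. If $\delta<1$, then also $D\le\delta^2/(1-\delta)$.*

*Proof.* We may assume $u=e$. In part (a),
$$G_{u^+}^{-1}(e+r)=G_{u^+}(e-r)=(e-r^2)^{1/2}.$$
Since $1-\sqrt{1-t^2}\le0.54t^2$ for $|t|\le1/2$, formula (3.4) gives $\delta(u^+)^2\le2(0.54)^2\|r^2\|^2\le\delta^4$.

For part (b), put $\xi:=(u^*-u^{*-1})/2$ and $h:=(u^*+u^{*-1})/2-e\in K$. Then $\|h\|\le\operatorname{tr}h=D/2$. Also $\xi^2=h^2+2h$, so $\|\xi\|^2=\|h\|^2+D$. By (3.1) and (3.3), the vectors $h+(\xi-r)$ and $h-(\xi-r)$ are orthogonal, so $\|\xi-r\|=\|h\|$. Therefore
$$|D-\delta^2|=2|\langle\xi-r,r\rangle|\le D\delta .\qquad\square$$

The next result allows an arbitrary interior starting point, feasible or not.

**LEMMA 3.2.** *From any $u_0\in\operatorname{int}K$ one can compute a point with residual at most $1/16$ in $O\big(1+\sqrt{D(u_0,u^*)}\big)$ Newton steps.*

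*Proof.* For $0\le t\le1$ consider the sets
$$(1-t)u_0+tp+L,\qquad(1-t)u_0^{-1}+tq+L^\perp .$$
By convexity they form a centering problem. Call its center $u(t)$, so that $u(0)=u_0$ and $u(1)=u^*$.

Put $f:=u^*-u_0$ and $g:=u^{*-1}-u_0^{-1}$. For $t<t'$,
$$u(t')-u(t)-(t'-t)f\in L,\qquad u(t')^{-1}-u(t)^{-1}-(t'-t)g\in L^\perp .$$
Taking the scalar product gives
$$\frac{D(u(t),u(t'))}{t'-t}=\phi(t')-\phi(t),\qquad \phi(t):=t\langle f,g\rangle-\langle u(t),g\rangle-\langle f,u(t)^{-1}\rangle .$$
Thus $\phi$ is nondecreasing, and $\phi(1)-\phi(0)=D(u_0,u^*)$. By the Cauchy–Schwarz inequality, any increasing sequence $t_i$ in $[0,1]$ satisfies
$$\sum_i\sqrt{D(u(t_i),u(t_{i+1}))}\le\sqrt{D(u_0,u^*)} .\tag{3.5}$$

The method starts with $u=u_0$ and $t=0$. Suppose that $u$ has residual at most $1/16$ at $t$. Choose the largest $t'\le1$ at which its residual is at most $1/2$. This is easy, because $r$ is affine in the parameter. Two Newton steps then reduce the residual at $t'$ to at most $1/16$.

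If $t'<1$, the residual of $u$ at $t'$ equals $1/2$, and Lemma 3.1(b) gives
$$D(u,u(t'))\ge1/6,\qquad D(u,u(t))\le1/240 .$$
By (2.1) and the triangle inequality,
$$\sqrt{D(u(t),u(t'))}\ge d(u(t),u(t'))\ge\ln(3/2)-240^{-1/2}>1/3 .$$
In view of (3.5), this happens at most $3\sqrt{D(u_0,u^*)}$ times. $\square$

## 4. The Distortion of a Pair of Points.

**DEFINITION 4.1.** *Let $\lambda_i$ be the eigenvalues of $v$ relative to $u$, and let $\ell_i:=\max\{\lambda_i,\lambda_i^{-1}\}$. The distortion $\tau(u,v)$ is the least $T\ge1$ such that*
$$\sum_{i:\ \ell_i^2>T}\omega_i\min\{\ell_i^2,\,T\ell_i\}\le T^3 .\tag{4.1}$$

The left side divided by $T$ is nonincreasing and right-continuous. Hence the least value exists, and (4.1) holds for every $T\ge\tau(u,v)$. For such $T$,
$$\sum_{\sqrt T<\ell_i\le T}\omega_i\ell_i^2\le T^3,\qquad \sum_{\ell_i>T}\omega_i\ell_i\le T^2,\qquad \sum_i\omega_i\ell_i\le T(\nu+T).\tag{4.2}$$

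**LEMMA 4.2.** *Let $\tau=\tau(u,v)$ and $M_p:=\sum\omega_i\ell_i^p$.*

*a) We have $\tau\le M_p^{1/(p+1)}$ for $1\le p\le2$, and $\tau\le M_p^{2/(p+4)}$ for $p\ge2$.*

*b) For every $R\ge1$, $\ \tau\le\max\{R^2,(\sum_{\ell_i>R}\omega_i\ell_i)^{1/2}\}$.*

*c) Suppose that all $\lambda_i\ge1/\rho>0$ and $\sum\omega_i\lambda_i\le M$. Put $T:=(\rho M)^{2/5}$ and $t:=\sqrt T/\rho$. Then $\tau(tu,v)\le T$.*

*d) If $u/2\preceq u'\preceq2u$, then $\tau(u',v)\le4\tau$.*

*Proof.* For $1\le p\le2$ we have $\min\{\ell^2,T\ell\}\le T^{2-p}\ell^p$. For $p\ge2$ and $\ell^2>T$ we have $\ell^2\le T^{1-p/2}\ell^p$. These inequalities give (a). For (b), bound each minimum in (4.1) by $T\ell_i$.

In (c), $T\ge1$ because $\rho M\ge\nu$. The eigenvalues relative to $tu$ are $\lambda_i/t\ge T^{-1/2}$. Thus only those above $\sqrt T$ enter (4.1), and its left side is at most $TM/t=T^3$.

In (d), fact (F4) gives $\ell_i'\le2\ell_i$. For $T=4\tau$, the inequality $\ell_i'^2>T$ implies $\ell_i^2>\tau$. The left side of (4.1) for $(u',v)$ is therefore at most $8\tau^3\le T^3$. $\square$

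For $u=w(\mu)$ and $v=w(\mu/2)$, the equation $\langle x(\mu)-x(\mu/2),\,s(\mu)-s(\mu/2)\rangle=0$ becomes
$$\sum\omega_i(\lambda_i+\lambda_i^{-1})=3\nu/\sqrt2 .\tag{4.3}$$
So Lemma 4.2(a) with $p=1$ gives, for every problem,
$$\tau(w(\mu),w(\mu/2))\le\tfrac32\sqrt\nu .\tag{4.4}$$

Given $T\ge1$, let $[v]$ be obtained from $v\in\operatorname{int}K$ by moving each eigenvalue to the nearest point of $[T^{-1/2},T^{1/2}]$. Note that $[v^{-1}]=[v]^{-1}$.

**LEMMA 4.3.** *Both $\|[u]-[v]\|^2$ and $\|[u]^{-1}-[v]^{-1}\|^2$ are at most $T\,D(u,v)$.*

*Proof.* Take spectral decompositions $u=\sum a_ie_i$ and $v=\sum a'_je'_j$, and put $\pi_{ij}:=\langle e_i,e_j'\rangle\ge0$. Since $\sum e_i=\sum e_j'=e$,
$$D(u,v)=\sum\pi_{ij}\Big(\frac{a_i}{a'_j}+\frac{a'_j}{a_i}-2\Big),\qquad \|[u]-[v]\|^2=\sum\pi_{ij}([a_i]-[a'_j])^2 .$$
Truncation does not increase $|\ln(a/a')|$. For $0<a,a'\le\sqrt T$ we have $(a-a')^2\le T(a/a'+a'/a-2)$. This proves the first bound. The second follows because $D(u^{-1},v^{-1})=D(u,v)$. $\square$

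## 5. Shifted Centers.

Fix a centering problem $(\mathcal X,\mathcal S)$. In this section we call its center $x^*$ and put $s^*:=x^{*-1}$. Fix numbers $T\ge1$ and $\theta\ge4T$, and let $\kappa:=\theta^2-1$.

For a scalar $x>0$, the equation $(x+\zeta)(x^{-1}+\zeta)=\theta^2$ has exactly one positive root $\zeta=Z(x)$, and $Z(x)\le\theta-1$. Put $U(x):=(x+Z(x))/\theta$. Then $\theta(U-1/U)=x-1/x$, so $U$ is a bijection of $(0,\infty)$. Applying these functions to $x\in\operatorname{int}K$, we have
$$\theta U(x)=x+Z(x),\qquad\theta U(x)^{-1}=x^{-1}+Z(x),\qquad x+x^{-1}=\kappa Z(x)^{-1}-Z(x).\tag{5.1}$$

For $\zeta\in K$, let $\mathcal C(\zeta)$ be the centering problem
$$\big((\mathcal X+\zeta)/\theta,\ (\mathcal S+\zeta)/\theta\big).$$
The shift $Z(x^*)$ has center $U(x^*)$. This suggests reading an estimate $x$ of $x^*$ from the current center and moving the shift toward $Z(x)$.

**ALGORITHM 5.1.** *(One cycle.) Given $v\in\operatorname{int}K$, set $\bar\delta:=1/(8(\nu+T))$ and $\zeta_0:=Z([v])$. Starting from $U([v])$, use Lemma 3.2 and further Newton steps to find $u_0$ with residual at most $\bar\delta$ for $\mathcal C(\zeta_0)$. Set $j:=0$.*

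> **While** $\sum_{i<j}\alpha_i<20T$ **do begin**
>
> find $x_j$ with $U(x_j)=u_j$, and set $z_j:=Z(x_j)$;
>
> set $h_j:=z_j-\zeta_j$, $\ \sigma_j:=\|h_j\|_{z_j}$, $\ \alpha_j:=1/(4(1+\sigma_j))$;
>
> set $\zeta_{j+1}:=\zeta_j+\alpha_jh_j$;
>
> take Newton steps from $u_j$ to get $u_{j+1}$ with residual at most $\bar\delta$ for $\mathcal C(\zeta_{j+1})$;
>
> $j:=j+1$;
>
> **end.**

*Let $\bar x$ and $\bar s$ be the averages of the $x_j$ and of the $x_j^{-1}$, with weights proportional to $\alpha_j$. Return their scaling point $v^+$.*

All shifts lie in $\operatorname{int}K$ and satisfy $\zeta_j\preceq(\theta-1)e$. By (5.1), $z_j\preceq\theta u_j$ and $z_j\preceq\theta u_j^{-1}$. Hence (F2) and (3.4) show that the residual of $u_j$ for $\mathcal C(\zeta_{j+1})$ is at most
$$\bar\delta+\sqrt2\,\alpha_j\sigma_j\le\tfrac1{16}+\tfrac{\sqrt2}4<\tfrac12 .$$
By Lemma 3.1(a), each pass through the loop takes $O(\ln\ln(1/\bar\delta))$ Newton steps.

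In the next three lemmas we assume that
$$\tau(e,x^*)\le T,\qquad D(v,x^*)\le8\theta^2 ,\tag{5.2}$$
and the $\ell_i$ refer to the pair $(e,x^*)$. The analysis uses the potential
$$V(\zeta):=\tfrac12\|\zeta\|^2+\kappa F(\zeta)+\langle\zeta,\,x^*+s^*\rangle .$$

**LEMMA 5.1.** *a) For all $\zeta\in\operatorname{int}K$, $\ V(\zeta_0)-V(\zeta)\le20T\theta^2$.*

*b) The divergence between $U([v])$ and the center of $\mathcal C(\zeta_0)$ is at most $200T^2$.*

*Proof.* Write $a:=[v]$ and $m(x):=x+x^{-1}$. By Lemma 4.3 and (5.2),
$$\|[x^*]-a\|\le\sqrt{8T}\,\theta,\qquad\|[s^*]-a^{-1}\|\le\sqrt{8T}\,\theta.\tag{5.3}$$

(a) By (5.1), $V'(\zeta_0)=m(x^*)-m(a)$. The eigenvalues of $m(x^*)-m([x^*])$ lie in $[0,\ell_i]$ and vanish unless $\ell_i>\sqrt T$. Let $f_1$ be the part of this element that corresponds to $\ell_i>T$, and let $f_2:=V'(\zeta_0)-f_1$. From (4.2) and (5.3),
$$f_1\in K,\qquad\operatorname{tr}f_1\le T^2,\qquad\|f_2\|\le T^{3/2}+2\sqrt{8T}\,\theta\le6\sqrt T\,\theta .$$
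Since $V$ is strongly convex with modulus one and $\zeta_0-\zeta\preceq\theta e$,
$$V(\zeta_0)-V(\zeta)\le\langle f_1+f_2,\zeta_0-\zeta\rangle-\tfrac12\|\zeta_0-\zeta\|^2\le\theta T^2+\tfrac12\|f_2\|^2\le20T\theta^2 .$$

(b) Put $G:=G_{U(a)}$ and
$$f:=G^{-1}(x^*-a)/\theta,\qquad g:=G(s^*-a^{-1})/\theta .$$
After the substitution that takes $U(a)$ to $e$, the two sets of $\mathcal C(\zeta_0)$ contain $e+f$ and $e+g$, respectively. We record three properties of $f$ and $g$.

First, $\langle f,g\rangle=-D(x^*,a)/\theta^2\le0$.

Second, $a^{\pm1}\preceq\sqrt T e$, so the equation defining $Z$ gives $\zeta_0\succeq(\theta-\sqrt T)e\succeq3a^{\pm1}$. Thus $4a^{\pm1}\preceq\theta U(a)^{\pm1}$, and therefore $f,g\succeq-e/4$.

Third, by (4.2), both $\|x^*-[x^*]\|^2$ and $\|s^*-[s^*]\|^2$ are at most
$$\sum_{\ell_i^2>T}\omega_i\ell_i^2\le T^3+T^4 .$$
With (5.3), this bounds $\|x^*-a\|$ and $\|s^*-a^{-1}\|$ by $4T\theta$. Since $U(a)^{\pm1}\preceq\frac54e$, we get $\|f\|,\|g\|\le5T$.

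Let $z$ be the center after the substitution, and let $D:=D(e,z)$. By (3.1) and the first property,
$$D\le-\langle z-e,g\rangle-\langle z^{-1}-e,f\rangle .$$
Put $\Psi(z):=\operatorname{tr}(z-e-\ln z)$, so that $\Psi(z)+\Psi(z^{-1})=D$. Fenchel's inequality gives
$$-\langle z-e,2g\rangle\le\Psi(z)+\Psi(e+2g),\qquad-\langle z^{-1}-e,2f\rangle\le\Psi(z^{-1})+\Psi(e+2f).$$
Hence $D\le\Psi(e+2f)+\Psi(e+2g)$. Finally, $t-\ln(1+t)\le t^2$ for $t\ge-1/2$, so $D\le4\|f\|^2+4\|g\|^2\le200T^2$. $\square$

The following inequality is the heart of the analysis.

**LEMMA 5.2.** *Let $B_j:=F(\zeta_j)-F(z_j)-\langle F'(z_j),\zeta_j-z_j\rangle$. Then*
$$V(\zeta_{j+1})\le V(\zeta_j)-\alpha_j\big(D(x_j,x^*)+\tfrac34\kappa B_j-\theta^2\big).$$

*Proof.* We omit the index $j$, and first account for the inexact centering. Put $p:=x^*+\zeta$ and $q:=s^*+\zeta$, both in $K$. By (4.2) and $\zeta\preceq(\theta-1)e$,
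$$M:=\theta^2\nu+\langle p,q\rangle\le2\theta^2\nu+2\theta T(\nu+T)\le3\theta^2(\nu+T).$$

Let $r$ be the vector (3.2) at $u$ for $\mathcal C(\zeta)$. Then
$$X:=\theta G_u(e+r)\in\mathcal X+\zeta,\qquad S:=\theta G_u^{-1}(e-r)\in\mathcal S+\zeta,\qquad\langle X,S\rangle\le\theta^2\nu .$$
By (3.1), $\langle X,q\rangle+\langle p,S\rangle=\langle X,S\rangle+\langle p,q\rangle\le M$. Moreover, $X\succeq(1-\bar\delta)\theta u$ and $S\succeq(1-\bar\delta)\theta u^{-1}$. Consequently
$$\langle\theta u-p,\ \theta u^{-1}-q\rangle\ge M-\frac M{1-\bar\delta}\ge-2\bar\delta M\ge-\theta^2 .$$

By (5.1), the left side equals
$$\langle x-x^*+h,\ x^{-1}-s^*+h\rangle=-D(x,x^*)+\langle h,\ \kappa z^{-1}-\zeta-x^*-s^*\rangle .$$
Therefore
$$\langle h,\ \zeta+x^*+s^*\rangle\le\kappa\langle h,z^{-1}\rangle-D(x,x^*)+\theta^2 .\tag{5.4}$$

Convexity of $F$ gives
$$F(\zeta+\alpha h)-F(\zeta)\le\alpha(F(z)-F(\zeta))=-\alpha\big(B+\langle h,z^{-1}\rangle\big).$$
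Combining this with (5.4), we obtain
$$V(\zeta+\alpha h)-V(\zeta)\le-\alpha\big(D(x,x^*)+\kappa B-\theta^2\big)+\tfrac12\alpha^2\|h\|^2 .$$
On the segment between $\zeta$ and $z$ we have $F''\succeq(\theta-1)^{-2}I\succeq\kappa^{-1}I$. Hence $\frac12\|h\|^2\le\kappa B$, and the result follows from $\alpha\le1/4$. $\square$

**LEMMA 5.3.** *Algorithm 5.1 takes $O(T\ln\ln(1/\bar\delta))$ Newton steps, and $D(v^+,x^*)\le2\theta^2$.*

*Proof.* Consider any initial sequence of passes, and let $H:=\sum\alpha_j$. Then $H\le21T$. Lemmas 5.1(a) and 5.2 give
$$\sum\alpha_jD(x_j,x^*)+\tfrac34\kappa\sum\alpha_jB_j\le(20T+H)\theta^2 .\tag{5.5}$$
Since $\kappa\ge\frac{15}{16}\theta^2$, it follows that $\sum\alpha_jB_j\le59T$. By (F3),
$$B_j\ge\sigma_j-\ln(1+\sigma_j)\ge\sigma_j/2-1/4 .$$
The number of passes is therefore
$$\sum4\alpha_j(1+\sigma_j)\le\sum\alpha_j(6+8B_j)\le600T .$$
By Lemmas 3.2 and 5.1(b), computing $u_0$ takes $O(T+\ln\ln(1/\bar\delta))$ steps. This proves the first assertion.

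At termination $H\ge20T$, so (5.5) yields
$$\langle\bar x,s^*\rangle+\langle\bar s,x^*\rangle-2\nu\le2\theta^2 .$$
By (F2), $\bar s\succeq\bar x^{-1}$. Thus $z:=G_{v^+}^{-1}\bar x=G_{v^+}\bar s$ satisfies $z\succeq z^{-1}$, that is, $z\succeq e$. Hence $v^+\preceq\bar x$ and $(v^+)^{-1}\preceq\bar s$, which gives the second assertion. $\square$

**THEOREM 5.4.** *There is an absolute constant $C_0$ with the following property. Given a centering problem with center $x^*$, a point $w\in\operatorname{int}K$ and a number $T\ge\tau(w,x^*)$, one can compute a point with residual at most $1/16$ in at most*
$$C_0\,T\ln(2\nu)\ln\ln(8(\nu+T))\tag{5.6}$$
*Newton steps.*

*Proof.* Substitute so that $w=e$, and let $J:=\lceil\log_4\nu\rceil$. Starting from $v=e$, apply Algorithm 5.1 with $\theta=4T\cdot2^i$ for $i=J,J-1,\dots,0$. Each cycle starts from the output of the preceding one.

By (4.2), $D(e,x^*)\le T(\nu+T)\le2T^2\nu$, so (5.2) holds for the first cycle. It holds for each later cycle by Lemma 5.3, since $2\theta^2=8(\theta/2)^2$. The last cycle returns a point whose divergence from $x^*$ is at most $32T^2$. Lemma 3.2 then finishes in $O(T)$ steps. $\square$

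## 6. A Long-Step Scheme.

The procedure of Theorem 5.4 is well defined for every $T\ge1$, and its result can be tested by computing a residual. A *trial* with parameter $T$ runs this procedure and abandons it if the bound (5.6) is exceeded.

**ALGORITHM 6.1.** *Given $(x_0,y_0,s_0)\in\mathcal F(\beta)$ with $\beta<1-\ln2$, and $0<\epsilon<\langle s_0,x_0\rangle$, set $\mu_0:=\langle s_0,x_0\rangle/\nu$. Apply Lemma 3.2 to $\mathcal P(\mu_0)$, starting from the scaling point of $(x_0,s_0)$, to get $w_0$. Set $k:=0$.*

> **While** $\nu\mu_k>\epsilon$ **do begin**
>
> set $\mu_{k+1}:=\mu_k/2$;
>
> run two processes for $\mathcal P(\mu_{k+1})$, alternating their Newton steps: (i) the homotopy of Lemma 3.2 from $w_k$, and (ii) trials from $w_k$ with $T=1,2,4,\dots$;
>
> stop both as soon as one returns a point $w_{k+1}$ with residual at most $1/16$;
>
> let $(x_{k+1},s_{k+1})$ be $\sqrt{\mu_{k+1}}$ times the pair (3.3) at $w_{k+1}$;
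>
> $k:=k+1$;
>
> **end.**

The starting condition is that of Theorem 7.1$_*$. Every construction is unchanged if we interchange the two affine sets and invert the scaling points, so the method is symmetric. We can now state the main result.

**THEOREM 6.1.** *Let $\tau_k:=\tau(w(\mu_k),w(\mu_k/2))$, so that $\tau_k\le\frac32\sqrt\nu$.*

*1. For $k\ge1$ the pair $(x_k,s_k)$ is strictly feasible, $\gamma_F(x_k,s_k)\le2^{-16}$, and*
$$\langle s_k,x_k\rangle\le2^{-k}\langle s_0,x_0\rangle .$$
*Algorithm 6.1 stops after $N:=\lceil\log_2(\langle s_0,x_0\rangle/\epsilon)\rceil$ iterations, with a duality gap of at most $\epsilon$.*

*2. The total number of Newton steps is*
$$O\Big(\sum_{k=0}^{N-1}\min\{\sqrt\nu,\ \tau_k\Lambda\}\Big),\qquad\Lambda=\ln(2\nu)\ln\ln(16\nu).\tag{6.1}$$

*Proof.* The bound on $\tau_k$ is (4.4). Let $r$ be the vector (3.2) at $w_k$ for $\mathcal P(\mu_k)$. Since $\|r\|\le1/16$, the pair $(x_k,s_k)$ is strictly feasible, and its gap is $\mu_k(\nu-\|r\|^2)$. Furthermore,
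$$\gamma_F(x_k,s_k)=-\operatorname{tr}\ln(e-r^2)+\nu\ln(1-\|r\|^2/\nu)\le-\operatorname{tr}\big(\ln(e-r^2)+r^2\big)\le\|r\|^4 .$$
This proves part 1.

Consider the initialization. Let $w$ be the scaling point of $(x_0,s_0)$, and let $v:=G_w^{-1}x_0/\sqrt{\mu_0}=G_ws_0/\sqrt{\mu_0}$. Then $\|v\|^2=\nu$, and (3.2) gives $r=(I-2P)(v-e)$. Hence
$$\delta(w)^2=\|v-e\|^2\le\operatorname{tr}(v^2-e-2\ln v)=\gamma_F(x_0,s_0)<1-\ln2 .$$
By Lemma 3.1(b), $D(w,w(\mu_0))<1$, so $w_0$ is found in $O(1)$ steps.

At iteration $k$, Lemma 3.1(b) gives $D(w_k,w(\mu_k))\le1/240$. In particular,
$$w(\mu_k)/2\preceq w_k\preceq2w(\mu_k).\tag{6.2}$$
Together with (4.3), this gives $D(w_k,w(\mu_{k+1}))\le3\sqrt2\,\nu$. So process (i) needs $O(\sqrt\nu)$ steps.

By (6.2) and Lemma 4.2(d), every trial with $T\ge4\tau_k$ succeeds. Process (ii) therefore uses only values $T<8\tau_k\le12\sqrt\nu$. Summing (5.6) over these powers of two gives $O(\tau_k\Lambda)$. $\square$

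The estimate (6.1) is always $O(\sqrt\nu\,N)$, which is the efficiency estimate given by Theorem 7.1$_*$. Lemma 4.2(a) and (b) give the following sharper forms.

**COROLLARY 6.2.** *Let the $\ell_i$ refer to the pair $(w(\mu_k),w(\mu_k/2))$.*

*a) If $\sum\omega_i\ell_i^p\le M\nu$, then iteration $k$ takes $O((M\nu)^{1/(p+1)}\Lambda)$ Newton steps when $1\le p\le2$, and $O((M\nu)^{2/(p+4)}\Lambda)$ steps when $p\ge2$.*

*b) For every $R\ge1$, iteration $k$ takes $O\big([R^2+(\sum_{\ell_i>R}\omega_i\ell_i)^{1/2}]\Lambda\big)$ Newton steps.* $\square$

In particular, the exponent is $1/3$ whenever
$$\|x(\mu_k/2)\|_{x(\mu_k)}^2+\|s(\mu_k/2)\|_{s(\mu_k)}^2=O(\nu).$$
At a central point the affine-scaling direction has local norm $\sqrt\nu$. So this condition says that the true displacement is at most a constant times as long as its linear prediction. The two need not point in similar directions.

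A bound on one side of the spectrum is also enough to lower the exponent.

**COROLLARY 6.3.** *Suppose that $s(\mu_k/2)\preceq\rho\,s(\mu_k)$ for a known $\rho\ge1$. If the trials start from $tw_k$, where $t:=(3\rho\nu)^{1/5}/(\sqrt2\rho)$, then iteration $k$ takes $O((\rho\nu)^{2/5}\Lambda)$ Newton steps. The same holds with $t^{-1}w_k$ if $x(\mu_k/2)\preceq\rho\,x(\mu_k)$.*

*Proof.* The relative eigenvalues are at least $1/(\sqrt2\rho)$, and by (4.3) their weighted sum is at most $3\nu/\sqrt2$. By (6.2) and Lemma 4.2(c) and (d),
$$\tau(tw_k,w(\mu_{k+1}))\le4(3\rho\nu)^{2/5}.$$
If this bound exceeds $\sqrt\nu$, use the estimate for process (i). Otherwise argue as in Theorem 6.1. The second assertion follows by symmetry. $\square$

For some problems a one-sided bound can be read from the data. The following class includes optimization over a section of the unit ball of the spectral norm.

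**COROLLARY 6.4.** *Let (D) be $\max\{\langle b,y\rangle:-e\preceq By\preceq e\}$, with $B$ injective and with $\nu$ the total parameter of the two constraints. Given an upper bound $\bar f>0$ on the optimal value and $0<\epsilon\le1$, one can compute a strictly feasible pair with gap at most $\epsilon\bar f$ in*
$$O\big((\nu/\epsilon)^{2/5}\ln(2\nu)\ln\ln(16\nu/\epsilon)\big)$$
*Newton steps.*

*Proof.* In the product algebra, $c$ is the unit $e$, and every dual feasible $s$ satisfies $s\preceq2e$. The point $y=0$ is strictly feasible, and $Ae=0$, so (P) is strictly feasible too. Put $\mu:=\epsilon\bar f/\nu$. The eigenvalues of $w(\mu)$ relative to $\sqrt\mu\,e$ are those of $s(\mu)^{-1}=x(\mu)/\mu$. They are at least $1/2$, and their weighted sum is
$$\langle c,x(\mu)\rangle/\mu\le\bar f/\mu+\nu\le2\nu/\epsilon .$$
Now apply Lemma 4.2(c), Theorem 5.4 and (3.3). $\square$

For the nonnegative orthant and fixed $\epsilon$, the better exponent $1/3$ is known for approximating the optimum [CJ20]. Corollary 6.4 holds for every self-scaled cone and also produces a well-centered pair.

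## 7. Comparison with Polygonal Path-Following.

We finally show that the moment conditions of Corollary 6.2 do not lower the exponent for Algorithm 7.1$_*$. The construction is in the spirit of the redundant Klee–Minty cubes of [MT14]. Here the multiplicities are chosen so that all slacks stay between fixed positive constants.

**PROPOSITION 7.1.** *Let $\Delta>0$ and $0<\varepsilon<1/2$. There is a sequence of linear programs, with the logarithmic barrier and $\nu\to\infty$, such that:*

*a) for $2\le\mu\le32$, the numbers $\ell_i$ for the pair $(w(\mu),w(\mu/2))$ are bounded by a constant depending only on $\Delta$ and $\varepsilon$;*

*b) any family of line segments in $\mathcal F(\Delta)$ on which $\langle s,x\rangle/\nu$ takes all values in $[1,32]$ has at least $\nu^{1/2-\varepsilon}$ members.*

*Proof.* Choose an integer $h\ge4$ and $q\in(4,5]$ with $(1-3/h)/\log_2q>1/2-\varepsilon$. Put
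$$\eta:=\min\{2^{-h-2},\exp(-2-2\Delta)\},\qquad a:=2-\eta,\qquad M:=\frac{384}{\eta(q-4)} .$$
For $m=kh+1$, let (D) maximize $\sum_{j=0}^mb_jy_j$ subject to
$$s_0^\pm:=1\pm y_0\ge0,\qquad s_j^\pm:=1\pm ay_{j-1}-y_j\ge0\quad(1\le j\le m).$$
Each of the two inequalities of level $j$ is repeated $n_j$ times, where
$$b_j:=Mq^{m-j},\quad n_j:=\lceil q^{m-j}\rceil\quad(j\ge1),\qquad b_0:=8b_1,\quad n_0:=\lceil b_1\rceil .$$
Thus $\nu=\Theta(q^m)$ as $k\to\infty$.

Let $X_j^\pm$ be the sum of the primal variables attached to the copies of $s_j^\pm$, and let $X_{m+1}^\pm:=0$. The primal equations are
$$X_0^--X_0^+=b_0+a(X_1^+-X_1^-),\qquad X_j^++X_j^-=b_j+a(X_{j+1}^+-X_{j+1}^-)\quad(j\ge1).$$
They are independent, and they have a positive solution with $X_j^\pm=b_j/2$ for $j\ge1$. Also $y=0$ is strictly feasible.

Consider the central point for $\mu\in[1,32]$, where $X_j^\pm=n_j\mu/s_j^\pm$. For $j\ge1$, the sum $\Sigma_j:=X_j^++X_j^-$ satisfies $|\Sigma_j-b_j|\le2\Sigma_{j+1}$. Backward induction gives $\Sigma_j\le b_jq/(q-2)$, and hence
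$$b_j(q-4)/3\le\Sigma_j\le2b_j .$$
The smaller slack $t_j:=\min\{s_j^+,s_j^-\}$ lies between $n_j\mu/\Sigma_j$ and $2n_j\mu/\Sigma_j$. Therefore
$$1/(2M)\le t_j\le\eta .$$

The equation of level zero gives
$$2/\mu\le2y_0/(1-y_0^2)\le12/\mu .$$
So $0<y_0\le12/13$ throughout, with $y_0<1/4$ at $\mu=32$ and $y_0>1/2$ at $\mu=1$. Since $y_j=1-a|y_{j-1}|-t_j$, induction gives $|y_j|\le1$ for all $j$. All slacks thus lie in $[1/(2M),4]$, which proves (a).

For (b), let $\varphi(y):=1-2|y|$. Then $|y_j-\varphi(y_{j-1})|\le\eta$, so the $h$-fold iterate $\varphi^h$ satisfies
$$|y_{j+h}-\varphi^h(y_j)|\le2^h\eta\le1/4 .$$
At consecutive multiples of $2^{1-h}$ in $[-1,1]$, the map $\varphi^h$ takes the values $\pm1$ alternately. Each passage of $y_j(\mu)$ across $[1/4,1/2]$ therefore causes at least $2^{h-3}$ passages of $y_{j+h}(\mu)$ across $[-3/4,3/4]$. By induction, there is a monotone sequence of more than $2^{k(h-3)}$ values of $\mu$ at which $y_{m-1}$ is alternately at most $-3/4$ and at least $3/4$. At these values the central slack
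$$s_m^+=t_m+a(y_{m-1}+|y_{m-1}|)$$
is alternately at most $\eta$ and at least $2$.

Now let $(x,s)$ be strictly feasible, let $\mu=\langle s,x\rangle/\nu$, and put $\psi(t):=t-1-\ln t$. By (3.1),
$$\gamma_F(x,s)=\sum_i\psi\big(x_i/x_i(\mu)\big)+\sum_i\psi\big(s_i/s_i(\mu)\big).$$
Hence in $\mathcal F(\Delta)$ each slack is within a factor $\exp(1+\Delta)$ of its central value.

Suppose that one segment covered four consecutive values of our sequence. On this segment a copy of $s_m^+$ is an affine function of $\mu$. It would be at least $2\exp(-1-\Delta)$ at a point lying between two points where it is at most $\eta\exp(1+\Delta)\le\exp(-1-\Delta)$. This is impossible. So at least $2^{k(h-3)}/3$ segments are needed, and this exceeds $\nu^{1/2-\varepsilon}$ for large $k$. $\square$

By (5.8)$_*$, the measure $\gamma_F$ is a convex function of $\alpha^2/(1-\alpha)$ along the affine-scaling direction. The predictor segments of Algorithm 7.1$_*$ therefore lie in a fixed functional neighborhood, and its corrector steps preserve the gap. So for any fixed choice of its parameters and any $\varepsilon>0$, there are problems on which it needs $\nu^{1/2-\varepsilon}$ iterations to pass from $\mu=32$ to $\mu=1$. The same holds for every polygonal method in that neighborhood, however its directions are chosen. On these problems Algorithm 6.1 makes the same progress in $O(\ln\nu\,\ln\ln\nu)$ Newton steps, with a constant depending only on the neighborhood and on $\varepsilon$.
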